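# Rank Bounds for Tensor Function Representation of Point Clouds and Surfaces, and the Kakeya Maximal Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank tensor functions were introduced to represent data beyond meshgrid. This paper studies how much rank such data require. For every finite pattern of tensor entries of any fixed order, a combinatorial width determines, up to one logarithm, the Tucker rank needed to carry arbitrary values.

We apply this to $N$ points in the unit ball of $\mathbb R^3$ with separation $\delta$. After a random rotation, all data on these points have exact interpolants whose smoothness norm is optimal up to a constant and whose expected rank is $O_\nu(\delta^{-\nu}N^{1/3})$ for every $\nu>0$. The exponent $1/3$ is that of a cubic meshgrid and is sharp for Lipschitz interpolation. Without rotation, rank $N^{1/2}$ can be necessary. The bound uses the three-dimensional Kakeya maximal inequality, the main theorem of a 2026 preprint, and we show that it also implies that inequality. Independently of the preprint, we obtain the exponent $4/11$ for all clouds and $1/3$ for clouds on surfaces.

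Finally, a randomly rotated regular surface of integer smoothness $s\ge2$ is within Hausdorff distance $\varepsilon$ of the zero set of a tensor function of rank $\varepsilon^{-2/(3s)}$, up to logarithms. In the worst case this exponent is optimal among functions separating inside from outside, whereas the signed distance function can require rank $\varepsilon^{-1/s}$.

**Index Terms.** Tensor factorization, point clouds, implicit surfaces, Kakeya maximal function.

## 1 Introduction

Luo, Zhao, Li, Ng and Meng [1] proposed the low-rank tensor function representation (LRTFR)
$$F(x)=\mathcal C\times_1f_1(x_1)\times_2f_2(x_2)\times_3f_3(x_3),\qquad f_i:\mathbb R\to\mathbb R^{r}.$$
They characterized these functions by their F-rank, proved a Lipschitz bound for neural factors, and fitted the model to point clouds. Related factorizations are widely used for three-dimensional scenes [2].

On a cubic meshgrid with $N$ points, rank $N^{1/3}$ represents all data, and the core has one entry per point. Beyond meshgrid there is no such evident bound. A cloud can have $N$ different coordinates on each axis. One can fit it with rank one by letting $f_1$ oscillate, but this gives up smoothness. Rounding it to a grid keeps smoothness, but a surface with $N$ samples then occupies a grid of side $N^{1/2}$, whose uncompressed core has $N^{3/2}$ entries.

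The question is therefore the following. *If low rank and smoothness are required together, how much does it cost to leave the meshgrid?*

We show that after one random rotation it costs almost nothing, provided the separation of the points is at least inverse polynomial in $N$. The contributions are as follows.

**(i)** For every finite pattern $\Omega\subset\mathbb Z^d$, we determine the Tucker rank needed to carry arbitrary data on $\Omega$, up to a factor $O_d(\log(2\#\Omega))$ (Theorem 1).

**(ii)** For $\delta$-separated clouds in the unit ball of $\mathbb R^3$, randomly rotated, we prove a smooth extension theorem with rank $\delta^{-\nu}N^{1/3}$ (Theorem 2). The general case uses the Kakeya maximal inequality of the preprint [3]. The case of clouds on surfaces, and a general bound with exponent $4/11$, do not.

**(iii)** We prove that the extension theorem with exponent $1/3$ implies the Kakeya maximal inequality, even if one may choose the best rotation (Theorem 3).

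**(iv)** For regular surfaces of integer smoothness $s\ge2$, we find the sharp worst-case rank exponent for representation as a sign-changing zero set after rotation. It is strictly smaller than the exponent needed for the signed distance function (Theorem 4).

### 1.1 Related Work

#### 1.1.1 Low-Rank Approximation of Functions

Rates for Tucker and related formats on a full product domain are given in [4], [5]. There, isotropic smoothness $s$ leads to ranks of order $\varepsilon^{-1/s}$. Yi et al. [6] showed that rotating an axis-aligned image can destroy its low rank, and proposed learning the rotation. Tran and Truong [7] studied curved charts that lower the rank. These works approximate a field throughout a region. We prescribe it only on a cloud or a surface, and a rotation chosen without seeing the data then lowers the worst-case exponent. Interpolation with nearly minimal smoothness norm, without a rank constraint, is the Whitney problem treated in [8].

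#### 1.1.2 Completion Ranks and Hashing

For matrices, Bernstein, Blekherman and Sinn [9] bound completion ranks by dimension counts and graph cores. For Tucker tensors, [10] studies when a given low-rank tensor has finitely many completions. Theorem 1 concerns the different question of carrying all data on a given pattern.

Our lower bounds use Warren's theorem [11], following the sign-rank method of [12]; see [13] for tensors. The two kinds of hash keys in our construction come from tensor sketching [14], [15]. Hashing at several resolutions appears in [16], without a low-rank constraint.

#### 1.1.3 Lines and Planes Through Separated Sets

Finding a direction in which every line meets few disjoint disks was studied in [17]. Our estimate for planes uses the Fourier argument of [18]; see also [19]. For lines we use either Wolff's X-ray estimate [20] or the maximal inequality [3], which strengthens the Kakeya set theorem of Wang and Zahl [21].

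## 2 Main Results

### 2.1 Preliminaries

We write $B_\rho$ for the closed ball of radius $\rho$ about the origin and $E^{+\rho}$ for the closed $\rho$-neighborhood of $E$. Cardinality is $\#E$ and Lebesgue measure is $|E|$. For an integer $s\ge1$, the norm of $W^{s,\infty}(\mathbb R^3)$ is
$$\|g\|_s=\max_{|\alpha|\le s}\|\partial^\alpha g\|_{L^\infty}.$$
Constants in $\lesssim$ may depend on $d$, $s$ and any indicated parameters. A random rotation is Haar distributed on $SO(3)$.

For a function $F$ on a product of $d$ sets, $\operatorname{rank}F$ is the least $r$ for which $F=\mathcal C\times_1f_1\cdots\times_df_d$ with $\mathbb R^r$-valued factors. For bounded tensor functions this is the largest component of the F-rank [1, Theorem 2]. Rank is subadditive.

We use three external results.

**(W) Warren's theorem [11].** A list of $n$ real polynomials of degree at most $D$ in $P\le n$ variables has at most $(4eDn/P)^P$ sign patterns in $\{\pm1\}^n$. In particular, there is $c_D>0$ such that it has at most $2^{n/2}$ patterns when $P\le c_Dn$.

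**(X) Wolff's X-ray estimate [20].** Let $\mathsf Xf(\omega,y)=\int f(y+t\omega)\,dt$. If $f$ is supported in $B_1\subset\mathbb R^3$, then for every $\nu>0$,
$$\Big(\int_{S^2}\Big(\int_{\omega^\perp}|\mathsf Xf(\omega,y)|^{10}dy\Big)^{1/3}d\omega\Big)^{3/10}\lesssim_\nu\|f\|_{W^{\nu,5/2}}.$$

**(K) The Kakeya maximal inequality [3].** A $\tau$-tube is the $\tau$-neighborhood of a unit segment. Let $K_\tau f(\omega)$ be the supremum of the averages of $|f|$ over $\tau$-tubes with direction $\omega$. For $0<\tau<1$ and $\nu>0$,
$$\|K_\tau f\|_{L^3(S^2)}\lesssim_\nu\tau^{-\nu}\|f\|_{L^3(\mathbb R^3)}.$$

Since [3] is a recent preprint, we track its use. Only Theorem 2 (i) relies on it.

### 2.2 The Rank of an Arbitrary Pattern

A *flat* $\Pi\subset\mathbb Z^d$ of dimension $t$ is obtained by fixing $d-t$ coordinates. The whole lattice is a flat of dimension $d$. A *mode-$i$ slice* is obtained by fixing the $i$-th coordinate.

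**Definition 1.** The *width* $w(\Omega)$ of a finite set $\Omega\subset\mathbb Z^d$ is the least positive integer $w$ for which there is a partition $\Omega=\Omega_0\cup\Omega_1\cup\dots\cup\Omega_d$ such that

- $\#(\Omega_0\cap\Pi)\le w^{\dim\Pi}$ for every flat $\Pi$;
- $\#(\Omega_i\cap H)\le w$ for every $i\ge1$ and every mode-$i$ slice $H$.

The values on $\Omega_0$ will be stored in the core, and those on $\Omega_i$ in the $i$-th factor.

**Theorem 1** (proof in Section 5). *Let $d\ge2$ and let $\Omega\subset\mathbb Z^d$ have $n\ge1$ points.*

**(i)** *If every element of $\{\pm1\}^\Omega$ is the sign pattern on $\Omega$ of a tensor of rank at most $r$, then $r\gtrsim w(\Omega)$.*

**(ii)** *For $0<\eta\le1/2$ there is a linear map $\mathcal E:\mathbb R^\Omega\to\mathbb R^{\mathbb Z^d}$ such that, for all $v\in\mathbb R^\Omega$,*
$$\mathcal Ev=v\ \text{ on }\Omega,\qquad|\mathcal Ev|\le\eta\|v\|_\infty\ \text{ off }\Omega,\qquad\operatorname{rank}\mathcal Ev\lesssim\eta^{-2}w(\Omega)\log(2n).$$

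**Remark 1.** On every pattern, matching arbitrary signs and completing arbitrary values stably thus need the same rank, up to a logarithm. The proof also gives a linear program that determines $w(\Omega)$ within a factor $d+1$.

### 2.3 Smooth Low-Rank Extension from Point Clouds

**Definition 2.** A set $X\subset\mathbb R^3$ is *$\Lambda$-surface-like* if, whenever $0<\tau\le\rho$, every $\tau$-separated subset of $X$ in a ball of radius $\rho$ has at most $\Lambda(\rho/\tau)^2$ points.

Every subset of a compact Lipschitz surface has this property, with $\Lambda$ depending only on the surface.

**Theorem 2** (proof in Section 6). *Let $s\ge1$ be an integer and $0<\delta\le1/2$. Let $X\subset B_1$ be a $\delta$-separated set of $N$ points. For each rotation $Q$ there is a number $r(Q)$ such that every $g\in W^{s,\infty}(\mathbb R^3)$ admits a tensor function $F$ with*
$$F(Qx)=g(x)\quad(x\in X),\qquad\|F\|_s\lesssim\|g\|_s,\qquad\operatorname{rank}F\le r(Q),$$
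*and the following bounds hold for random $Q$ and every $\nu>0$.*

**(i)** *Using* (K), *$\ \mathbb E\,r(Q)\lesssim_\nu\delta^{-\nu}N^{1/3}$.*

**(ii)** *Without* (K), *$\ \mathbb E\,r(Q)\lesssim_\nu\delta^{-\nu}N^{4/11}$.*

**(iii)** *Without* (K), *if $X$ is $\Lambda$-surface-like, then $\mathbb E\,r(Q)\lesssim(\Lambda N)^{1/3}\log^5(1/\delta)$.*

**(iv)** *Conversely, fix $L\ge1$, let $\delta$ be small, and let $X$ be a maximal $\delta$-separated subset of $B_1$. For every $Q$ there is $g$ with $\|g\|_1\le1$ such that every interpolant with $\|F\|_1\le L$ has rank $\gtrsim N^{1/3}/L$.*

**Remark 2.** One rotation serves all data on $X$. By Markov's inequality, the bounds hold with probability $1-\theta$ after multiplication by $1/\theta$. Given only values on $X$, take $g$ to be an interpolant of nearly least norm. Then $F$ is as smooth as any interpolant, up to a constant independent of $X$.

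### 2.4 Equivalence with the Kakeya Maximal Inequality

Any proof of Theorem 2 (i) must prove (K). This remains true if one may choose the rotation and relax the smoothness bound.

**Theorem 3** (proof in Section 7). *Each of the following statements implies the other.*

**(i)** *The inequality* (K) *holds.*

**(ii)** *For every $\nu>0$ there is $C_\nu$ with the following property. Every $\delta$-separated $N$-point set $X\subset B_1$, with $\delta\le1/2$, has a rotation $Q$ such that each $g$ with $\|g\|_1\le1$ admits $F$ with*
$$F(Qx)=g(x)\quad(x\in X),\qquad\|F\|_1\le C_\nu\delta^{-\nu},\qquad\operatorname{rank}F\le C_\nu\delta^{-\nu}N^{1/3}.$$

### 2.5 Surfaces as Zero Sets

In point cloud upsampling, [1] trains a low-rank function to resemble a signed distance function and then extracts its zero set. These two objects have different rank requirements.

**Definition 3.** Let $s\ge2$ be an integer and $\gamma>0$. An *$(s,\gamma)$-surface* is a nonempty set $\Sigma=\{x\in B_2:g(x)=0\}\subset B_1$, where
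$$\|g\|_s\le1,\qquad|\nabla g|\ge\gamma\ \text{ on }\Sigma,\qquad|g|\ge\gamma\operatorname{dist}(\cdot,\Sigma)\ \text{ on }B_2.$$
A function $F$ *$\varepsilon$-separates* $Q\Sigma$ if $F(Qx)g(x)>0$ for all $x\in B_2$ with $\operatorname{dist}(x,\Sigma)>\varepsilon$.

**Theorem 4** (proof in Section 8). *Let $s\ge2$ be an integer.*

**(i)** *Let $\Sigma$ be an $(s,\gamma)$-surface, $0<\varepsilon\le1/2$, and $Q$ a random rotation. There is $F$ with $\|F\|_s\lesssim1$ that $\varepsilon$-separates $Q\Sigma$ and satisfies*
$$\mathbb E\operatorname{rank}F\lesssim_\gamma\varepsilon^{-2/(3s)}\log^4(1/\varepsilon).$$
*Its zero set in $B_2$ is a surface isotopic to $Q\Sigma$, at Hausdorff distance at most $\varepsilon$ from it.*

**(ii)** *There is $\gamma_s>0$ such that, for all small $\varepsilon$, some convex $(s,\gamma_s)$-surface $\Sigma$ has both of the following properties for every rotation $Q$.*

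- *Every function that $\varepsilon$-separates $Q\Sigma$ has rank $\gtrsim\varepsilon^{-2/(3s)}$.*
- *Every function within $\varepsilon$ of the signed distance to $Q\Sigma$ throughout $B_1$ has rank $\gtrsim\varepsilon^{-1/s}$.*

*No regularity of the factors is assumed in* (ii).

**Remark 3.** For $s=2$, the zero set needs a cubic core with about $\varepsilon^{-1}$ entries, while the distance function can need $\varepsilon^{-3/2}$. The family of surfaces used in (ii) encodes order $\varepsilon^{-2/s}$ independent bits. Up to logarithms, the core in (i) therefore has one entry per bit.

## 3 Discussions

### 3.1 Influence of Rotation

The rotation in Theorem 2 cannot be omitted. If $X$ is a square grid in a coordinate plane and the data form an identity matrix, every interpolant has rank at least $N^{1/2}$. Alignment with the axes helps when the values have product structure, as in [6]. For arbitrary values it can hurt, because one slice has access to only $r^2$ combinations of the $r^3$ core entries.

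### 3.2 Scope of the Results

Our factors are splines. They can be replaced by multilayer perceptrons without increasing the rank, at the cost of an arbitrarily small uniform error on a bounded domain. The theorems concern what the model can represent, and do not assert that gradient training finds these representations. Theorem 1 covers every order, while the geometric results are proved in dimension three.

## 4 Conclusions

Up to a logarithm, the Tucker rank needed on a pattern is governed by how its points can be shared between the core and the factors. For separated clouds in $\mathbb R^3$, the statement that a rotation brings this rank down to the meshgrid exponent $1/3$ is equivalent to the Kakeya maximal inequality. For regular surfaces the optimal exponent is reached without that inequality, and a zero set can need polynomially less rank than a signed distance function.

## 5 Proof of Theorem 1

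### 5.1 Proof of Theorem 1 (i)

**Part 1. A counting inequality.** Let $\Omega'\subset\Omega$ be covered by a family $\mathcal F$ of flats, and let $m(\Omega')$ be the number of slices that meet $\Omega'$. We claim that
$$\#\Omega'\le C_1\Big(\sum_{\Pi\in\mathcal F}r^{\dim\Pi}+r\,m(\Omega')\Big),\tag{1}$$
where $C_1\ge1$ depends only on $d$.

Assign each point of $\Omega'$ to one flat of $\mathcal F$ containing it. On a flat $\Pi$, contract the core with the factor vectors of the fixed coordinates. This leaves a core with $r^{\dim\Pi}$ entries. Regard all these entries as independent variables, together with the $r$ factor entries belonging to each slice that meets $\Omega'$.

The tensor entries on $\Omega'$ are polynomials of degree at most $d+1$ in these variables. All $2^{\#\Omega'}$ sign patterns occur, so (W) gives (1).

**Part 2. A fractional partition.** Put $W=\lceil2^dC_1\rceil r$. We seek numbers $x_{p,i}\ge0$, for $p\in\Omega$ and $0\le i\le d$, with $\sum_ix_{p,i}=1$ and
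$$\sum_{p\in\Omega\cap\Pi}x_{p,0}\le W^{\dim\Pi},\qquad\sum_{p\in\Omega\cap H}x_{p,i}\le W.\tag{2}$$
Here $\Pi$ ranges over flats of positive dimension meeting $\Omega$, and $H$ over mode-$i$ slices meeting $\Omega$, for $1\le i\le d$.

Suppose that (2) is infeasible. Linear programming duality gives weights $y_\Pi,z_H\ge0$ such that
$$\sum_p\mu_p>\sum_\Pi W^{\dim\Pi}y_\Pi+W\sum_Hz_H,\qquad\mu_p:=\min\Big\{\sum_{\Pi\ni p}y_\Pi,\ \min_{H\ni p}z_H\Big\}.$$
For $t>0$, the set $\{p:\mu_p>t\}$ is covered by the flats with $y_\Pi>2^{-d}t$. Every slice meeting it has $z_H>t$. Apply (1) to this set and integrate over $t$:
$$\sum_p\mu_p\le C_1\Big(2^d\sum_\Pi r^{\dim\Pi}y_\Pi+r\sum_Hz_H\Big).$$
This contradicts the choice of $W$. Hence (2) is feasible.

**Part 3. Rounding.** Put each $p$ in a class $\Omega_i$ with $x_{p,i}\ge1/(d+1)$. Each load in (2) grows by a factor of at most $d+1$. Thus $w(\Omega)\le(d+1)W\lesssim r$. ∎

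### 5.2 Proof of Theorem 1 (ii)

**Part 1. One hash table.** Fix a partition realizing $w=w(\Omega)$. Let $\Gamma=\Gamma_1\times\dots\times\Gamma_d$ be the product of the coordinate projections of $\Omega$, so that $\#\Gamma\le n^d$. Put
$$\beta=\frac{\eta}{4(d+1)},\qquad R=\lceil2^dw/\beta\rceil.$$
Choose independent uniformly random maps $h_i:\Gamma_i\to\mathbb Z/R\mathbb Z$. For $q\in\Gamma$ define the keys
$$\kappa_0(q)=(h_1(q_1),\dots,h_d(q_d)),\qquad\kappa_i(q)=\Big(q_i,\sum_{l\ne i}h_l(q_l)\Big)\quad(i\ge1).$$
Call $q$ *$i$-bad* if some $p\in\Omega_i\setminus\{q\}$ has $\kappa_i(p)=\kappa_i(q)$.

For a given set of $t\ge1$ coordinates, at most $w^t$ points of $\Omega_0$ differ from $q$ in exactly those coordinates. Each shares its key with $q$ with probability $R^{-t}$. So $q$ is $0$-bad with probability at most $2^dw/R\le\beta$. For $i\ge1$, at most $w$ points of $\Omega_i$ share the coordinate $q_i$, and $q$ is $i$-bad with probability at most $w/R\le\beta$.

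Define $(\mathcal A_iv)(q)=v_p$ if $q\in\Gamma$ and $p$ is the only point of $\Omega_i$ with key $\kappa_i(q)$. In all other cases put $(\mathcal A_iv)(q)=0$. The map $\mathcal A_i$ is linear.

The tensor $\mathcal A_iv$ equals the zero extension $v\mathbf 1_{\Omega_i}$ except at $i$-bad points. At such a point, at least one of the two values is zero, so the error is at most $\|v\|_\infty$.

Moreover, $\operatorname{rank}\mathcal A_iv\le R$. For $l\ne i$, its mode-$l$ fibers lie in the span of the indicators of the $R$ level sets of $h_l$. For $i\ge1$, a nonzero mode-$i$ fiber is determined by $\sum_{l\ne i}h_l(q_l)$, which has $R$ possible values.

**Part 2. Averaging and correction.** Take
$$T=\big\lceil3\beta^{-1}\log\big(2(d+1)n^d\big)\big\rceil$$
independent copies of this construction. By Chernoff's bound, a given $q$ is $i$-bad in more than $2\beta T$ copies with probability at most $e^{-\beta T/3}$. With probability at least $1/2$, this happens for no pair $(q,i)$. Fix such an outcome.

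The map $\mathcal A=T^{-1}\sum_{t=1}^T\sum_{i=0}^d\mathcal A_i^{(t)}$ satisfies
$$\|\mathcal Av-v\mathbf 1_\Omega\|_\infty\le\tfrac\eta2\|v\|_\infty,\qquad\operatorname{rank}\mathcal Av\le(d+1)TR\lesssim\eta^{-2}w\log(2n).$$
By the Neumann series, the map $\mathcal A_\Omega v=(\mathcal Av)|_\Omega$ has an inverse of $\ell_\infty$-norm at most $4/3$. Then $\mathcal E=\mathcal A\mathcal A_\Omega^{-1}$ has all three required properties. ∎

## 6 Proof of Theorem 2

Part 1 bounds the width of a rotated set. Part 2 converts widths into smooth tensor functions. Part 3 combines them, and Part 4 proves the lower bound.

### Part 1. Width After a Random Rotation

**Proposition 1.** *Let $A,k\ge1$. Let $P\subset B_k$ be nonempty and compact, with a maximal $1$-separated subset $P_0$ of size $M$. For a random rotation $Q$, put $\Omega=\mathbb Z^3\cap(QP)^{+A}$. Then, with constants depending on $A$ and $\nu$,*
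$$\mathbb E\,w(\Omega)\lesssim\begin{cases}k^\nu M^{1/3}&\text{by (K)},\\k^\nu M^{4/11}&\text{by (X)},\\(\Lambda M\log2k)^{1/3}&\text{if }P\text{ is }\Lambda\text{-surface-like}.\end{cases}$$

*Proof.* Write $m_H=\#(\Omega\cap H)$ for slices and $m_\ell=\#(\Omega\cap\ell)$ for axis-parallel lattice lines.

*Removing heavy lines.* Suppose that an integer $w$ satisfies $\#\Omega\le w^3$ and $\max_Hm_H\le w^2$, and that at most $w$ lines have $m_\ell>w$. Put each point lying on such a line into a class $\Omega_i$, where $e_i$ is the direction of one such line through it. Put the remaining points into $\Omega_0$. A mode-$i$ slice meets each line of direction $e_i$ once, so this partition shows $w(\Omega)\le w$.

For $u\ge1$, at most $w^{-u}\sum_\ell m_\ell^u$ lines have $m_\ell>w$. Consequently,
$$w(\Omega)\lesssim(\#\Omega)^{1/3}+\max_Hm_H^{1/2}+\min\Big\{\max_\ell m_\ell,\ \Big(\sum_\ell m_\ell^u\Big)^{1/(u+1)}\Big\}.\tag{3}$$
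Clearly $\#\Omega\lesssim M$.

Choose a smooth function $\chi$ with
$$\mathbf 1_{P^{+(A+1)}}\le\chi\le\mathbf 1_{P^{+(A+3)}},\qquad|\nabla\chi|\lesssim1.$$
Its support has volume $\lesssim M$, and $\chi\circ Q^{\mathsf T}=1$ on the unit ball about each point of $\Omega$. Each direction $\omega_i=Q^{\mathsf T}e_i$ is uniform on $S^2$.

*Slices.* For a mode-$i$ slice $H$, the integral of $\chi$ over the corresponding plane normal to $\omega_i$ is $\gtrsim m_H$. By the Fourier slice theorem, every such integral is at most $\int_{\mathbb R}|\widehat\chi(t\omega_i)|\,dt$. Therefore
$$\mathbb E\max_Hm_H\lesssim\int_{\mathbb R^3}\frac{|\widehat\chi(\xi)|}{|\xi|^2}\,d\xi\lesssim M\rho+M^{1/2}\rho^{-1/2}.$$
Here we used $|\widehat\chi|\lesssim M$ on $|\xi|\le\rho$, and Cauchy–Schwarz with Plancherel outside. Taking $\rho=M^{-1/3}$ gives $M^{2/3}$. By Jensen's inequality, the first two terms of (3) have expectation $\lesssim M^{1/3}$.

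*Lines, using* (K). Put $D=2(k+A+3)$ and $f(x)=\chi(Dx)$. The points of $\Omega$ on a line $\ell\parallel e_i$ lie in a segment of length $D$. Hence $K_{1/D}f(\omega_i)\gtrsim m_\ell/D$. Since $\|f\|_{L^3}\lesssim M^{1/3}/D$, inequality (K) gives
$$\mathbb E\max_\ell m_\ell\lesssim D^\nu M^{1/3}.$$

*Lines, using* (X). The integral of $\chi\circ Q^{\mathsf T}$ is at least $m_\ell$ along every line parallel to $\ell$ at distance less than $1/2$. For different parallel lattice lines these families are disjoint. Thus
$$\int_{\omega_i^\perp}|\mathsf Xf(\omega_i,y)|^{10}dy\gtrsim D^{-12}\sum_{\ell\parallel e_i}m_\ell^{10}.$$
We may assume $\nu<1$. Interpolation between $L^{5/2}$ and $W^{1,5/2}$ gives $\|f\|_{W^{\nu,5/2}}\lesssim D^\nu(M/D^3)^{2/5}$. So (X) yields
$$\mathbb E\Big(\sum_\ell m_\ell^{10}\Big)^{1/10}\lesssim D^\nu M^{2/5}.$$
Use (3) with $u=10$ and Jensen's inequality. The resulting exponent is $\frac25\cdot\frac{10}{11}=\frac4{11}$.

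*Lines, for surface-like sets.* Attach each point of $\Omega$ to a point of $QP_0$ within distance $A+1$. Each point of $QP_0$ is used $O(1)$ times. If two points on a line of direction $e_i$ are attached to $Qp$ and $Qp'$, then $p-p'$ lies within $2(A+1)$ of $\mathbb R\omega_i$. This event has probability $\lesssim(1+|p-p'|)^{-2}$. Summation over dyadic distances gives
$$\mathbb E\sum_\ell m_\ell^2\lesssim\sum_{p,p'\in P_0}(1+|p-p'|)^{-2}\lesssim\Lambda M\log2k.$$
Use (3) with $u=2$. ∎

### Part 2. A Multiscale Construction

Put $b=2(s+2)$.

**Proposition 2.** *Let $Y\subset B_1$ be nonempty and compact, let $a\ge1$, and let $J\ge0$ be an integer. Put $A=a+b+1$ and $\Omega^{j}=\mathbb Z^3\cap(2^jY)^{+A}$. For every $g$ with $\|g\|_s\le1$ there is $F\in C^s(\mathbb R^3)$ such that*
$$\operatorname{rank}F\lesssim_a(J+2)^3\sum_{j=0}^Jw(\Omega^{j}),\tag{4}$$
$$\|F\|_s\lesssim1,\qquad|\partial^\alpha(F-g)(y)|\lesssim\Big(\frac{\operatorname{dist}(y,Y)}a+2^{-J}\Big)^{s-|\alpha|}\quad(|\alpha|<s).\tag{5}$$
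*The constants in* (5) *depend only on $s$. If $Y$ is $2b\,2^{-J}$-separated, one can also require $F=g$ on $Y$.*

*Proof.* Let $\varphi$ be the cardinal B-spline of degree $s+1$, supported in $[0,s+2]$. For a bounded array $c$ put
$$S_jc(y)=\sum_{q\in\mathbb Z^3}c_q\prod_{i=1}^3\varphi(2^jy_i-q_i).$$
Only indices with $|2^jy-q|<b$ contribute at $y$. The operator acts on each mode separately, so $\operatorname{rank}S_jc\le\operatorname{rank}c$.

We use the following standard spline facts [22]. The ranges $V_j$ of $S_j$ are nested, $S_j\mathbf 1=1$, and
$$\|c\|_\infty\lesssim\|S_jc\|_{L^\infty},\qquad\|\partial^\alpha S_jc\|_{L^\infty}\lesssim2^{j|\alpha|}\|c\|_\infty\quad(|\alpha|\le s).$$
There are quasi-interpolants $g_j\in V_j$ with
$$\|\partial^\alpha(g-g_j)\|_{L^\infty}\lesssim2^{-j(s-|\alpha|)}\qquad(|\alpha|\le s).\tag{6}$$
Put $g_{-1}=0$, for which (6) also holds.

In the separated case we first modify $g_J$. For each $y\in Y$, add $g(y)-g_J(y)$ to all coefficients with $|2^Jy-q|<b$. These index sets are disjoint and the changes are $O(2^{-Js})$. So (6) persists, and now $g_J=g$ on $Y$.

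Write $g_j-g_{j-1}=S_jc^j$, where $\|c^j\|_\infty\lesssim2^{-js}$. Let $\mathcal E_j$ be the map of Theorem 1 (ii) for $\Omega^j$, with $\eta=1/(J+2)$. Define
$$F=\sum_{j=0}^JF_j,\qquad F_j=S_j\,\mathcal E_j(c^j|_{\Omega^j}).$$
Since $\#\Omega^j\lesssim_a8^j$, we obtain (4). Also,
$$\|\partial^\alpha F_j\|_{L^\infty}\lesssim2^{-j(s-|\alpha|)}\qquad(|\alpha|\le s).\tag{7}$$

Fix $y$ and put $t=\operatorname{dist}(y,Y)$. Let $l$ be the largest $j\in\{0,\dots,J\}$ with $2^jt\le a$, or $l=-1$ if there is none. For $j\le l$, every index contributing near $y$ belongs to $\Omega^j$. Hence, near $y$,
$$F=g_l+\sum_{l<j\le J}F_j.\tag{8}$$
We have $2^{-l}\le\max\{2t/a,2^{-J}\}$. Thus (6)–(8) give the error bound in (5). Summing (7) bounds all derivatives of $F$ of order less than $s$.

Now let $|\alpha|=s$. The term $\partial^\alpha g_l$ is $O(1)$ by (6). Only $O(1)$ levels satisfy $a<2^jt\le A+b+1$, and each contributes $O(1)$ by (7). At every later level, the indices contributing near $y$ lie outside $\Omega^j$, so the contribution is $O(\eta)$. The total is $O(1+(J+1)\eta)=O(1)$.

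Finally, $l=J$ when $y\in Y$. So $F=g_J$ on $Y$, which proves the last assertion. ∎

### Part 3. Proof of (i)–(iii)

Apply Proposition 2 to $Y=QX$ and a normalized multiple of $g\circ Q^{\mathsf T}$. Take $a=1$ and the least $J$ with $2b\,2^{-J}\le\delta$. Let $r(Q)$ be the bound in (4), which does not depend on $g$.

For each $j\le J$, apply Proposition 1 to $P=2^jX$, with $k=2^j\lesssim1/\delta$ and $M\le N$. The surface-like property is invariant under dilation. Since $J+2\lesssim\log(1/\delta)$, summing over $j$ gives the three bounds, after renaming $\nu$. ∎

### Part 4. Proof of (iv)

**Lemma 1.** *Let $L\ge1$ and $\bar h=10Lh\le1$. Let $\Gamma=\Gamma_1\times\Gamma_2\times\Gamma_3\subset Y^{+h}$, where each $\Gamma_i$ is finite and $\bar h$-separated. Suppose that every $1$-Lipschitz function bounded by $1$ agrees on $Y$ with an $L$-Lipschitz function of rank at most $r$. Then*
$$r\gtrsim\min\{\#\Gamma_1\,\#\Gamma_2,\ \#\Gamma_3\}.$$

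*Proof.* For signs $\sigma_p$, the function
$$g(y)=\sum_{p\in\Gamma}\sigma_p\big(\bar h/2-|y-p|\big)_+$$
is $1$-Lipschitz and bounded by $1$. Its interpolant satisfies $|F(p)-g(p)|\le(L+1)h<\bar h/2$ on $\Gamma$. So $F(p)$ has sign $\sigma_p$.

Let $m$ be the minimum in the statement. The mode-3 unfolding shows that every $m\times m$ sign pattern is attained by a matrix of rank at most $r$. Its entries are quadratic in $2rm$ variables, so (W) gives $r\gtrsim m$. ∎

For (iv), take $Y=QX$ and $h=\delta$. Then $Y^{+h}\supset B_1$ and $N\asymp\delta^{-3}$. A function with $\|F\|_1\le L$ is $2L$-Lipschitz. Apply Lemma 1 to a grid of spacing $20L\delta$ in $[-\frac12,\frac12]^3$. It gives $r\gtrsim1/(L\delta)$. ∎

## 7 Proof of Theorem 3

Theorem 2 with $s=1$ shows that (i) implies (ii). Assume (ii). We may suppose that $\tau$ is small. Write $U\lessapprox V$ if $U\le C_\nu\tau^{-\nu}V$ for every $\nu>0$. Part 1 contains the link with rank. Parts 2 and 3 are standard reductions, included for completeness.

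**Part 1. Sets that are dense in a tube of every direction.** Let $E\subset B_{10}$ be compact, and suppose that $K_\tau\mathbf 1_E(\omega)\ge\lambda>0$ for all $\omega$. We claim that
$$\lambda^3\lessapprox|E^{+4\tau}|.\tag{9}$$

Put $h=\tau^3$, and let $X$ be a maximal $h$-separated subset of $E^{+3\tau}$. Then $\#X\lesssim h^{-3}|E^{+4\tau}|$. Fix $\nu<1/3$ and apply (ii) after a fixed rescaling. We obtain a rotation $Q$ for which $Y=QX$ has the interpolation property of Lemma 1, with
$$1\le L\lesssim_\nu h^{-\nu},\qquad r\lesssim_\nu h^{-1-\nu}|E^{+4\tau}|^{1/3}.$$
For small $\tau$ we have $\bar h=10Lh\le\tau^2$.

There is a $\tau$-tube $T$ of direction $e_3$ with $|QE\cap T|\gtrsim\lambda\tau^2$. Let $(u_1,u_2)$ be the first two coordinates of its axis, and let $Z$ be the set of third coordinates of $QE\cap T$. Then $|Z|\gtrsim\lambda$ and
$$[u_1-\tau,u_1+\tau]\times[u_2-\tau,u_2+\tau]\times Z\subset(QE)^{+3\tau}\subset Y^{+h}.$$
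Choose $\bar h$-separated subsets of the three factors with
$$\#\Gamma_1,\#\Gamma_2\ge\tau/\bar h,\qquad\#\Gamma_3\gtrsim\lambda/\bar h.$$
Since $\tau^2/\bar h^2\ge1/\bar h\ge\lambda/\bar h$, Lemma 1 gives $r\gtrsim\lambda/\bar h$. Therefore $\lambda\lesssim_\nu h^{-2\nu}|E^{+4\tau}|^{1/3}$, which proves (9).

**Part 2. Unions of cubes.** Let $E\subset B_{10}$ be a nonempty union of closed grid cubes of side $\tau/3$. Suppose that $G=\{\omega:K_\tau\mathbf 1_E(\omega)>\lambda\}$ has normalized measure $\mu>0$.

A $\tau$-net of $S^2$ can be chosen with $O(\tau^{-2})$ points. By a union bound over independent random rotations, it is covered by some copies $R_1G,\dots,R_nG$ with $n\lesssim\mu^{-1}\log(1/\tau)$.

A $\tau$-tube is contained in a $2\tau$-tube of any direction within $\tau$ of its own. Hence $E_*=\bigcup_iR_iE$ satisfies $K_{2\tau}\mathbf 1_{E_*}\gtrsim\lambda$ in every direction. Also $|E_*^{+8\tau}|\lesssim n|E|$. Applying (9) at scale $2\tau$ gives $\mu\lambda^3\lessapprox|E|$.

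Integrate the distribution function over $\tau\le\lambda\le1$. The range $\lambda<\tau$ contributes $O(\tau^3)\lesssim|E|$. We obtain
$$\|K_\tau\mathbf 1_E\|_{L^3}^3\lessapprox|E|.\tag{10}$$

**Part 3. General functions.** Let $f\ge0$ be supported in $B_5$ with $\|f\|_{L^3}=1$. Let $\bar f$ be its average on each grid cube of side $\tau/3$. Then $\bar f\le3/\tau$ and $K_{\tau/3}f\lesssim K_\tau\bar f$.

For $i\ge0$, the sets $E_i=\{\bar f>2^i\}$ satisfy $|E_i|\le8^{-i}$, and only $O(\log(1/\tau))$ of them are nonempty. Since $\bar f\le1+\sum_i2^{i+1}\mathbf 1_{E_i}$, estimate (10) gives $\|K_{\tau/3}f\|_{L^3}\lessapprox1$.

For arbitrary $f\in L^3$, put
$$f_*(x)=\mathbf 1_{B_5}(x)\Big(\sum_{q\in\mathbb Z^3}|f(x+q)|^3\Big)^{1/3}.$$
Then $\|f_*\|_{L^3}\lesssim\|f\|_{L^3}$. Every tube has an integer translate inside $B_5$, so $K_{\tau/3}f\le K_{\tau/3}f_*$. This proves (K). ∎

## 8 Proof of Theorem 4

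### 8.1 Proof of Theorem 4 (i)

Constants may depend on $\gamma$. Replace $g$ by $g\circ Q^{\mathsf T}$, which changes its norm by a bounded factor, and put $Y=Q\Sigma$. We may assume that $\varepsilon$ is so small that $\nabla g$ varies by at most $\gamma/4$ over distance $\varepsilon$.

Apply Proposition 2. On $B_2$ we have $t:=\operatorname{dist}(y,Y)\le3$. By (5), we can choose a large constant $a$, and then $J$ with $2^{-Js}\asymp\varepsilon$, so that on $B_2$
$$|F-g|<\frac{\gamma t}2+\frac{\gamma\varepsilon}4,\qquad|\nabla(F-g)|\le\frac\gamma4.\tag{11}$$

Consider $F_\theta=(1-\theta)g+\theta F$ for $0\le\theta\le1$. Where $t\ge\varepsilon$, (11) gives $|F-g|<|g|$, so $F_\theta$ has the sign of $g$. Where $t\le\varepsilon$, we have $|\nabla F_\theta|\ge\gamma/2$. Thus $F$ $\varepsilon$-separates $Y$. The zero sets of $F_\theta$ in $B_2$ form a family of regular level sets inside $Y^{+\varepsilon}$, which gives the isotopy.

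For $y\in Y$ put $\mathbf n=\nabla g(y)/|\nabla g(y)|$. Then $\pm g(y\pm\varepsilon\mathbf n)\ge3\gamma\varepsilon/4$. By (11), $F$ has opposite signs at these two points, so it has a zero within $\varepsilon$ of $y$. This proves the Hausdorff bound.

In a ball of fixed small radius about any of its points, $\Sigma$ lies in a Lipschitz graph. Hence it is $O(1)$-surface-like, and $1$-separated subsets of $2^j\Sigma$ have $O(4^j)$ points. Proposition 1 and (4) give
$$\mathbb E\operatorname{rank}F\lesssim(J+2)^3\sum_{j=0}^J\big(4^j(j+1)\big)^{1/3}\lesssim\varepsilon^{-2/(3s)}\log^4(1/\varepsilon).\qquad∎$$

### 8.2 Proof of Theorem 4 (ii)

**Part 1. A family of convex surfaces.** Let $k$ be a large integer, and let $P$ be a maximal $(6/k)$-separated subset of the sphere $\{|x|=1/2\}$. Fix a smooth $\psi$ that equals $1$ on $B_2$ and is supported in the interior of $B_3$. For independent uniform signs $\sigma_p$, put
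$$u(x)=|x|^2-\tfrac14+\zeta\sum_{p\in P}\sigma_p\,\psi(k(x-p)),\qquad\zeta=c_1k^{-s}.$$
The bumps have disjoint supports, so the perturbation has $\|\cdot\|_s$-norm $O(c_1)$. For small $c_1$, the function $u$ is strictly convex and $5$-Lipschitz on $B_2$. Its radial derivative is at least $1/4$ for $|x|\ge1/4$, and $u\le-3/16$ on $B_{1/4}$.

After multiplying $u$ by a fixed cutoff and a constant, we see that $\Sigma=\{u=0\}$ is a convex $(s,\gamma_s)$-surface. Choose $k\asymp\varepsilon^{-1/s}$ so that $\zeta\ge10\varepsilon$.

Take a $(1/k)$-net of $SO(3)$ in operator norm, of size $O(k^3)$. In Parts 2 and 3, fix a member $Q_0$ of the net and let $Q$ be any rotation with $\|Q-Q_0\|\le1/k$. Put $m=C_2k$, where $C_2$ is a large fixed integer.

**Part 2. Separation.** The points
$$\tfrac12\Big(\sqrt{i_1/m},\sqrt{i_2/m},\sqrt{i_3/m}\Big),\qquad i_1+i_2+i_3=m,\quad i_1,i_2,i_3\in\mathbb Z_{\ge0},$$
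lie on the sphere and use only $m+1$ values on each axis. For large $C_2$, every point of the sphere with all coordinates at least $1/8$ is within $1/(2k)$ of one of them.

There are $n\gtrsim k^2$ points $p\in P$ for which $Q_0p$ lies in this region. For each, choose such a nearby point $y_p$. These choices depend on $Q_0$, but not on $Q$ or the signs.

We have $|Q^{\mathsf T}y_p-p|\le1/k$, so $u(Q^{\mathsf T}y_p)=\sigma_p\zeta$. Hence $y_p$ is at distance at least $\zeta/5>\varepsilon$ from $Q\Sigma$. Every function that $\varepsilon$-separates $Q\Sigma$ therefore has sign $\sigma_p$ at $y_p$.

For functions of rank at most $r$, the values at the points $y_p$ are polynomials of degree four in $r^3+3r(m+1)$ variables. Take $r=\lfloor ck^{2/3}\rfloor$ with $c$ small. By (W), at most $2^{n/2}$ sign patterns occur. So with probability at least $1-2^{-n/2}$, no function of this rank $\varepsilon$-separates $Q\Sigma$ for any such $Q$.

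**Part 3. Signed distance.** Radial projection $y\mapsto y/(2|y|)$ maps the square $[-\frac14,\frac14]^2\times\{\frac35\}$ onto a fixed region of the sphere and is bi-Lipschitz there. Place a grid of spacing $1/m$ in this square. For $n'\gtrsim k^2$ points $p\in P$, choose a grid point $z_p$ whose projection is within $1/(2k)$ of $Q_0p$.

The ray through $Q^{\mathsf T}z_p$ meets $\Sigma$ at distance at most $1/k+O(\zeta)<2/k$ from $p$. Near that point, $\Sigma$ coincides with the sphere of radius $\sqrt{1/4-\sigma_p\zeta}$ about the origin. The ray is thus an outward normal. By convexity, the signed distance from $z_p$ to $Q\Sigma$, taken positive outside, equals
$$|z_p|-\sqrt{1/4-\sigma_p\zeta}.$$
Its difference from $|z_p|-\frac12$ has sign $\sigma_p$ and magnitude at least $\zeta/2>\varepsilon$. So for every $\varepsilon$-approximation $F$ of the signed distance, $F(z_p)-|z_p|+\frac12$ has sign $\sigma_p$.

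On the square grid, a function of rank at most $r$ is a matrix of rank at most $r$. These quantities are therefore quadratic in at most $2r(m+1)$ variables. For $r=\lfloor ck\rfloor$ with $c$ small, (W) shows that the required signs are attainable with probability at most $2^{-n'/2}$.

**Part 4. All rotations.** Summed over the net, the exceptional probabilities in Parts 2 and 3 are at most $O(k^3)\,2^{-c'k^2}$ for some $c'>0$. This is less than $1$ for large $k$. Some choice of signs therefore gives both lower bounds for every rotation. Substituting $k\asymp\varepsilon^{-1/s}$ completes the proof. ∎
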